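# Higher-Order State Evolution and the Optimal Error of Adaptive Measurements in General-Core Multilinear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

State evolution (SE) describes a fixed number of iterations of multilinear approximate message passing (AMP). It does not say whether a longer run, or another way of probing the same tensor, could do better. We answer this question for algorithms that make $m$ adaptive linear measurements of the data and have unlimited computing power. The model has Gaussian noise, fixed known cores of order at most $N$, ambient dimensions proportional to $I$, i.i.d. factor rows with finite moments, and a Gaussian side channel of strength $h$. For each $1\le j\le N$ and all but countably many $h>0$, the optimal mean-squared error has a single limit throughout the range $I^j\ll m\ll I^{j+1}$. We compute this limit by a finite-dimensional recursion, *order-$j$ SE*. Each step solves the replica-symmetric variational problem with the covariance potential replaced by its degree-$j$ Taylor polynomial at the current overlap. Order one is Bayes-matched SE, so $o(I)$ iterations with arbitrary maps, memory, and readouts cannot improve on its limit. Order $N$ gives the Bayes risk, and each order can improve strictly on the preceding one. For Gaussian rows, the order-one error remains optimal up to $o(I^3)$ measurements. No hardness conjecture is used.

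## 1 Introduction

A low-rank tensor of order $N$ has about $I^N$ entries but only about $I$ parameters. Many estimators therefore use the data only through contractions with a few adaptively chosen vectors. Power iteration, alternating least squares, and gradient methods leave one mode uncontracted. Newton-type methods leave two.

AMP belongs to the first group, and its error can be predicted exactly. Anonymous (2026) proves SE for asymmetric multilinear AMP with a general core, and shows numerically that a readout of the stored history can improve on the last iterate. That theorem concerns a given recursion over a fixed horizon. It leaves open how much can be gained from a better recursion, a longer horizon, or richer contractions.

Two benchmarks are available: the limit of Bayes-matched SE, and the Bayes risk given the whole tensor (Lesieur et al., 2017; Chen et al., 2022). They can be far apart. We determine the optimal error between them as the number of measurements grows.

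**Key idea.** The cores define a polynomial $\Psi$ of the overlap matrix, whose gradient drives SE and whose Hessian gives the Onsager reaction. Its higher derivatives govern larger measurement budgets. Suppose the current estimate has overlap $Q_t$. Contracting the data against this estimate in all but $j$ modes costs $O(I^j)$ measurements. The signal so exposed has covariance $\Psi_j(Q_t;\cdot)$, the degree-$j$ Taylor polynomial of $\Psi$ at $Q_t$. This leads to

$$Q_{t+1}=\operatorname*{arg\,max}_{q\succeq Q_t}\big\{\Psi_j(Q_t;q)-\psi^*(q)\big\},\qquad Q_0=0,\tag{1}$$

where $\psi^*$ depends only on the row laws and aspect ratios.

**Contributions.**

- **Higher-order SE.** For arbitrary fixed cores, we show that (1) is well defined and describes a procedure using $O(I^j)$ measurements per step.
- **A matching lower bound.** For all but countably many side-channel strengths, no algorithm with $o(I^{j+1})$ adaptive linear measurements improves on the limit of (1).
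- **Consequences.** At these strengths, Bayes-matched SE is optimal up to a horizon of $o(I)$ iterations, and up to $o(I^2)$ iterations for Gaussian rows. In tensor PCA, a constant amount of side information can change the exponent of the measurement complexity.

**Proof overview.** We summarize a posterior by its free energy under an additional Gaussian side channel. Exposing a block of the tensor changes this function according to a Hamilton–Jacobi equation, which gives (1). For the lower bound, we stop an arbitrary algorithm once it has captured a small amount of new signal. Its measurements are then confined, asymptotically, to blocks of order at most $j$, and this contradicts stability of the limit of (1). Section 4.3 describes the steps.

The result counts measurements and places no limit on computation. Section 6 lists its restrictions.

## 2 Related Work

**Optimality of AMP.** Celentano et al. (2020) and Montanari & Wu (2024) prove optimality among first-order methods with a fixed number of iterations, in matrix and regression models. Fu et al. (2026) compare AMP with polynomials of sublinear degree. That class sees all the data but has restricted computation, so it is incomparable with ours.

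**Query complexity.** Simchowitz et al. (2018) bound the number of adaptive matrix–vector products needed for PCA. The preprint arXiv:2612.43030 studies the optimal number of exact vector contractions in spherical tensor PCA. It reveals each scalar answer in continuous time, as we do in Appendix C. We know of no earlier formula for the optimal error at the intermediate budgets treated here.

**Bayes risk.** Lesieur et al. (2017), Chen et al. (2022), and Rossetti & Reeves (2025) analyze finite-rank tensors when all data are available. Our top order $j=N$ recovers the known variational formula.

Table 1: Scope of the closest results.

| Work | Model | Algorithms | Conclusion |
|---|---|---|---|
| Anonymous (2026) | General core | One AMP recursion, fixed horizon | Row law |
| Celentano et al. (2020) | Matrices, regression | First order, fixed horizon | Optimal error |
| Chen et al. (2022) | General core | All data available | Free energy |
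| This work | General core | $I^j\ll m\ll I^{j+1}$ adaptive measurements | Optimal error |

**Relation to earlier proof methods.** Gaussian conditioning comes from Bolthausen (2014) and Bayati & Montanari (2011). Forcing concentration with a little side information goes back to Montanari (2008). The Hamilton–Jacobi approach, including its use of joint convexity, is due to Mourrat (2021) and Chen et al. (2022). In our setting the Hamiltonian changes adaptively and the intermediate free energies are not smooth. Lemmas B.1 and B.2 handle both features through monotonicity of the overlap.

## 3 Multilinear Models and Adaptive Measurements

### 3.1 Gaussian multilinear model

There are $S$ modes. Mode $n$ has a factor $A_n\in\mathbb R^{I_n\times P_n}$, where $I_n/I\to c_n\in(0,\infty)$. With $d=\sum_n I_n$ and $P=\sum_nP_n$, put

$$a=I^{-1/2}\operatorname{diag}(A_1,\dots,A_S)\in\mathbb R^{d\times P}.$$

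Given cores $C_k\in\mathbb R^{P^k\times L_k}$ and $h\ge0$, the data are

$$Y_0=\sqrt{Ih}\,a+G_0,\qquad Y_k=\sqrt I\,a^{\otimes k}C_k+G_k\quad(1\le k\le N).\tag{2}$$

We abbreviate this as $Y=\sqrt I\,s(a)+G$ and regard $Y_0$ as an observation of order one.

**Assumption 3.1.** *The numbers $S,N,P_n,h$, the cores, and the row laws are fixed and known. The rows of $A_n$ are i.i.d. with law $\pi_n$, which has finite moments of every order. The factors are independent of each other and of $G$, whose entries are i.i.d. standard Gaussian.*

The tensor model of Anonymous (2026) has $S=N$ and a single core supported on the block $(1,\dots,N)$. The channel $Y_0$ plays the role of the Gaussian initialization used in its experiments. Equation (2) also includes symmetric spikes, matrices, and mixtures of orders.

### 3.2 Measurement algorithms

An algorithm with budget $m$ observes $\langle v_1,Y\rangle,\dots,\langle v_m,Y\rangle$ exactly. Each $v_i$, and the final output, is an arbitrary measurable function of earlier answers and independent randomness. A contraction that leaves $j$ modes free costs $O(I^j)$ measurements.

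Fix a target $a^{\otimes k}B$, where $B$ is a fixed matrix with $P^k$ rows. This covers both the factors and the latent tensor. Define

$$\operatorname{Risk}_I(m)=\inf\ \mathbb E\,|\widehat Z-a^{\otimes k}B|^2,$$

where the infimum is over outputs $\widehat Z$ of algorithms with budget $m$, and $|\cdot|$ is the Frobenius norm.

## 4 Higher-Order State Evolution

### 4.1 The covariance potential and the population map

Let $\mathbb S$ be the space of symmetric block-diagonal matrices with blocks of sizes $P_1,\dots,P_S$, with the Loewner order. All gradients are taken in $\mathbb S$. The covariance potential and its Taylor polynomials are

$$\Psi(q)=h\operatorname{tr}q+\sum_{k=1}^N\operatorname{tr}(C_k^\top q^{\otimes k}C_k),\qquad
\Psi_j(Q;q)=\sum_{i=0}^j\frac1{i!}D^i\Psi(Q)[q-Q,\dots,q-Q].$$

Thus $\langle s(a),s(b)\rangle=\Psi(a^\top b)$.

For $H\succeq0$, let $y_n=\alpha_nH_n^{1/2}+z_n$, with $\alpha_n\sim\pi_n$ and an independent standard Gaussian row $z_n$. Put

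$$\psi(H)=2\sum_nc_n\,\mathbb E\log\int e^{\langle y_n,\alpha H_n^{1/2}\rangle-\alpha H_n\alpha^\top/2}\,\pi_n(d\alpha),\qquad
\psi^*(q)=\sup_{H\succeq0}\{\langle H,q\rangle-\psi(H)\}.$$

If $\hat\alpha_n$ and $\Sigma_n$ are the posterior mean and covariance in this channel, then

$$\nabla\psi(H)=\operatorname{diag}(c_n\mathbb E\hat\alpha_n^\top\hat\alpha_n),\qquad
\nabla^2\psi(H)[W]=\operatorname{diag}(c_n\mathbb E\,\Sigma_nW_n\Sigma_n).\tag{3}$$

The Hessian is bounded and continuous. Also, $\psi^*(q)=\infty$ unless $q\preceq\bar Q:=\operatorname{diag}(c_n\mathbb E\alpha_n^\top\alpha_n)$.

**Proposition 4.1 (The order-$j$ recursion).** *Let $1\le j\le N$. At each step of (1) there is a Loewner-largest maximizer, which we take as $Q_{t+1}$. The matrices $Q_t$ increase with $t$ and with $h$. For $j=1$,*

$$Q_{t+1}=\nabla\psi(\nabla\Psi(Q_t)).\tag{4}$$

Write $Q^{(j)}(h)=\lim_tQ_t$. Equation (4) is Bayes-matched SE with denoisers that also see the side channel. After rescaling overlaps by $c_n$, the tensor part of $\nabla\Psi$ is the core-induced covariance map of Anonymous (2026).

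### 4.2 The optimal error

Define

$$\mathcal R(Q)=\operatorname{tr}\big[B^\top(\bar Q^{\otimes k}-Q^{\otimes k})B\big].$$

Let $Q^{(j)}(h\pm)$ denote the one-sided limits in $h$.

**Theorem 4.2 (Optimal error of adaptive measurements).** *Suppose Assumption 3.1 holds and $1\le j\le N$.*

1. *If $h\ge0$ and $m=o(I^{j+1})$, then*
$$\liminf_{I\to\infty}\operatorname{Risk}_I(m)\ge\mathcal R\big(Q^{(j)}(h+)\big).$$
2. *If $h>0$ and $\eta>0$, there is a constant $C_\eta$ such that*
$$\limsup_{I\to\infty}\operatorname{Risk}_I(C_\eta I^j)\le\mathcal R\big(Q^{(j)}(h-)\big)+\eta.$$
*A bounded number of contractions, each leaving at most $j$ modes free, suffices.*

*In particular, for all but countably many $h>0$,*

$$\lim_{I\to\infty}\operatorname{Risk}_I(m)=\mathcal R\big(Q^{(j)}(h)\big)\qquad\text{whenever } I^j\ll m\ll I^{j+1}.\tag{5}$$

### 4.3 Proof architecture

Appendix A associates a convex function, its *profile*, with a posterior. After a vanishing amount of extra side information, the error $\delta$ of the posterior mean is spread out: $\delta^{\otimes i}$ has negligible projection on every observable subspace of dimension $o(I^i)$.

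Appendix B computes the profile after each exposure and proves the upper bound. The Hamiltonians need not be convex. They do satisfy Jensen's inequality along increasing families of overlaps, and this is enough to identify the solution.

Appendix C gives an algorithm the limiting exposure for free. If the algorithm captures more signal, we stop it at a small overlap gain $r\ne0$. The spreading property bounds the resulting change of profile by $O(|r|^{j+1})$, whereas convexity forces a change of order $|r|^2$. This is a contradiction for $j\ge2$. For $j=1$ we compare the constants, using the stability of (4).

## 5 Consequences

### 5.1 Long horizons and history readouts

One iteration of multilinear AMP costs $O(I)$ measurements. Theorem 4.2 with $j=1$ therefore covers every recursion with $o(I)$ iterations. Its denoisers may be non-separable, discontinuous, and dependent on the whole history, and its terminal readout is arbitrary. For Gaussian rows the range is longer.

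**Corollary 5.1 (Gaussian rows).** *Suppose in addition that each $\pi_n$ is a nondegenerate Gaussian law. If $m=o(I^3)$, then $\liminf\operatorname{Risk}_I(m)\ge\mathcal R(Q^{(1)}(h+))$.*

For order-three tensors with Gaussian rows, improving on this value thus requires a number of measurements proportional to the number of entries.

### 5.2 Separating examples

Orders one and two differ for $N=2$, small $h$, and sufficiently sparse priors, by the known gap between AMP and the Bayes risk (Lelarge & Miolane, 2019). The higher orders differ already in tensor PCA.

**Corollary 5.2 (Side information changes the exponent).** *Take $S=P=c_1=1$, standard Gaussian rows, $\Psi(q)=hq+\lambda q^N$, and target $a$. Let $3\le j\le N$ and $h=\lambda^{-\beta}$, where*

$$\frac1{N-j+1}<\beta<\frac1{N-j}\qquad(1/0=\infty).$$

*For every $\eta>0$ and every sufficiently large fixed $\lambda$, asymptotic error at most $\eta$ is attainable with $O(I^j)$ measurements. With $o(I^j)$ measurements it is at least $1-\eta$.*

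Appendix D proves both corollaries.

## 6 Conclusion and Limitations

As a function of the exponent of the measurement budget, the optimal error is a step function. Its values are determined by the Taylor polynomials of the covariance potential.

The procedures used for the upper bound compute posterior means, and we do not claim that they are efficient. We do not determine the error at $m=cI^j$ for a fixed constant $c$. At discontinuities of $Q^{(j)}$ the two bounds need not match, and at $h=0$ we prove only the lower bound. Non-Gaussian side channels and growing channel dimensions are not treated.

## References

Anonymous. Rigorous state evolution for general-core asymmetric multilinear AMP. arXiv:2612.32051, 2026.

M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

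M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

H.-B. Chen, J.-C. Mourrat, and J. Xia. Statistical inference of finite-rank tensors. *Ann. Henri Lebesgue*, 2022.

D. Fu, C. Jones, Y. Sohn, and A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830, 2026.

M. Lelarge and L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields*, 2019.

T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala, and L. Zdeborová. Statistical and computational phase transitions in spiked tensor estimation. *ISIT*, 2017.

R. Liptser and A. Shiryaev. *Statistics of Random Processes I*. Springer, 2001.

A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

A. Montanari and Y. Wu. Statistically optimal first-order algorithms: a proof via orthogonalization. *Information and Inference*, 2024.

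J.-C. Mourrat. Hamilton–Jacobi equations for mean-field disordered systems. *Ann. Henri Lebesgue*, 2021.

*Optimal observation time and query complexity for spherical tensor PCA*. arXiv:2612.43030.

G. Reeves, H. Pfister, and A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. *ISIT*, 2018.

R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.

R. Rossetti and G. Reeves. Statistical limits for finite-rank tensor estimation. arXiv:2506.06749, 2025.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

## A Posterior Profiles

### A.1 Notation and standard identities

Fix $R^2>\operatorname{tr}\bar Q$ and condition the prior on $|a|\le R$. This event has probability tending to one, and outputs can be projected onto a ball containing the target. By the moment assumption, the optimal risk changes by $o(1)$. Limits of random quantities are in probability, and $C$ denotes a constant independent of $I$.

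Suppose projections of $Y$ on nested subspaces are observed, each subspace being chosen from earlier observations. Given $a$ and these observations, the noise on the orthogonal complement is standard Gaussian, by induction on the exposures. We call such noise *fresh*.

An *experiment* is a sequence, indexed by $I$, of pairs $(a,\mathcal F)$, where $\mathcal F$ is a $\sigma$-field. Let $\mu$ be the posterior and $\hat a$ its mean. For a uniformly bounded $\mathcal F$-measurable map $\sigma$ and a fresh observation $y=\sqrt I\sigma(a)+Z$, put

$$\ell=\frac2I\log\int\exp\Big(\sqrt I\langle y,\sigma(b)\rangle-\frac I2|\sigma(b)|^2\Big)\mu(db),\qquad\bar\ell=\mathbb E[\ell\mid\mathcal F,a].$$

For the map $b\mapsto bH^{1/2}$ we write $y_H$ and $\ell(H)$. For $b\mapsto(\sqrt u\,\sigma(b),bH^{1/2})$ we write $\ell(u,H)$. We use three standard facts.

- **(F1)** $\mathbb E[(\ell-\bar\ell)^2\mid\mathcal F,a]=O(1/I)$, by the Gaussian Poincaré inequality. By Gaussian integration by parts, $\bar\ell(u,H)$ is $C$-Lipschitz. It vanishes at the origin.
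- **(F2)** The values of $\ell$ add over successive observations when the posterior is updated in between. Independent channels $y_H,y_{H'}$ are equivalent to $y_{H+H'}$.
- **(F3)** $\mathbb E\ell(u,H)$ is jointly convex, with gradient $(\mathbb E|\hat\sigma|^2,\ \mathbb E\hat a^\top\hat a)$, where the posterior means include the new observations. The same holds conditionally on $\mathcal F$.

Fact (F3) restates that mutual information is concave in the signal-to-noise matrix, with gradient half the MMSE matrix (Reeves et al., 2018).

Put $q_I(H)=\nabla\mathbb E\ell(H)$. More information increases $\mathbb E\hat a^\top\hat a$, so $q_I$ is Loewner-increasing.

An experiment has *profile* $\phi$ if $\ell(H)$ converges to a deterministic $\phi(H)$ for every $H\succeq0$. Then $\mathbb E\ell\to\phi$, and $\phi$ is convex, increasing, and Lipschitz. A point $H\succ0$ is *regular* if $\phi$ is differentiable there. At regular points $q_I\to\nabla\phi$, so $\nabla\phi$ is increasing.

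**Lemma A.1 (Regular points).** *For every $H\succeq0$, the point $H+\tau\,\mathrm{Id}$ is regular for all but countably many $\tau>0$. The limit $Q_\phi=\lim_{\tau\downarrow0}\nabla\phi(\tau\,\mathrm{Id})$ exists, and $\phi(\epsilon W)=\epsilon\langle W,Q_\phi\rangle+o(\epsilon)$ for $W\succ0$.*

*Proof.* Suppose the convex function $\tau\mapsto\phi(H+\tau\,\mathrm{Id})$ is differentiable at $\tau_0$, and let $H_0=H+\tau_0\mathrm{Id}$. Within operator distance $\epsilon$ of $H_0$, all values of $q_I$ lie between $q_I(H_0-\epsilon\,\mathrm{Id})$ and $q_I(H_0+\epsilon\,\mathrm{Id})$. The trace of their difference vanishes as $I\to\infty$ and then $\epsilon\downarrow0$. Hence $H_0$ is regular. The other claims follow from monotonicity, since $W$ lies between two positive multiples of $\mathrm{Id}$. □

The experiment is *settled at $Q_\phi$* if $q_I(0)\to Q_\phi$. By (F2), adding $y_H$ at a regular point gives an experiment settled at $\nabla\phi(H)$. Adding $y_{\epsilon_I\mathrm{Id}}$ with $\epsilon_I\to0$ preserves the profile. By a diagonal argument, it also settles the experiment if $\epsilon_I\to0$ slowly enough.

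### A.2 Spreading of the posterior error

**Lemma A.2 (Settled experiments).** *Suppose an experiment is settled at $q$, and put $\delta=a-\hat a$.*

1. *$\hat a^\top\hat a\to q$.*
2. *For bounded $\mathcal F$-measurable $b$ and fixed $i$, $\mathbb E[(a-b)^{\otimes i}\mid\mathcal F]=(\hat a-b)^{\otimes i}+o(1)$.*
3. *Let $L$ be an $\mathcal F$-measurable linear map on $(\mathbb R^{d\times P})^{\otimes i}$ with deterministic bounds $\|L\|_{\rm op}=O(1)$ and $\|L\|_{\rm HS}^2=o(I^i)$. Then $\mathbb E|L\delta^{\otimes i}|^2\to0$.*

*Proof.* For $W\succ0$, conditional convexity gives $\epsilon\langle W,\hat a^\top\hat a\rangle\le\mathbb E[\ell(\epsilon W)\mid\mathcal F]$. By Lemma A.1, $\langle W,\hat a^\top\hat a\rangle\le\langle W,q\rangle+o(1)$. This bounded variable has limiting mean $\langle W,q\rangle$, which proves part 1.

Adding $y_{\epsilon\mathrm{Id}}$ reveals $y=\delta+Z/\sqrt{\epsilon I}$. For $i=1$ we have $\mathbb E|Ly-L\delta|^2\to0$, so

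$$\mathbb E|L\delta|^2\le C\,\mathbb E\big|\mathbb E[\delta\mid\mathcal F,y]\big|^2+o(1)=C\operatorname{tr}\big(q_I(\epsilon\,\mathrm{Id})-q_I(0)\big)+o(1).$$

Letting $\epsilon\downarrow0$ proves part 3 for $i=1$.

Apply this case to a top eigenvector of the posterior covariance. It gives $\mathbb E\|\operatorname{Cov}(a\mid\mathcal F)\|_{\rm op}\to0$. For any random vector $\xi$,

$$|\mathbb E[\delta\otimes\xi\mid\mathcal F]|^2\le\|\operatorname{Cov}(a\mid\mathcal F)\|_{\rm op}\,\mathbb E[|\xi|^2\mid\mathcal F].$$

Part 2 follows by replacing one factor at a time.

For part 3 in general, use induction on $i$, the case $i=0$ being trivial. Let $\mathcal F'$ add $i$ copies $y_1,\dots,y_i$ of $y$ with independent noises, where $i\epsilon\,\mathrm{Id}$ is regular. Expand $L(y_1\otimes\dots\otimes y_i)$. The term with noise in a nonempty set $J$ of positions has second moment

$$\epsilon^{-|J|}\,\mathbb E|L_J\delta^{\otimes(i-|J|)}|^2,\qquad L_J=\big(I^{-|J|}\operatorname{tr}_J(L^*L)\big)^{1/2},$$

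where $\operatorname{tr}_J$ is the partial trace. Here $\|L_J\|_{\rm op}=O(1)$ and $\|L_J\|^2_{\rm HS}=o(I^{i-|J|})$, so the term vanishes by induction. Thus $L\delta^{\otimes i}$ is within $o(1)$ of an $\mathcal F'$-measurable vector. Part 2 for $\mathcal F'$ gives

$$\limsup\mathbb E|L\delta^{\otimes i}|^2\le C\limsup\mathbb E|\mathbb E[\delta\mid\mathcal F']|^{2i}\le C\operatorname{tr}\big(\nabla\phi(i\epsilon\,\mathrm{Id})-q\big).$$

Let $\epsilon\downarrow0$. □

### A.3 Conditioning on events of polynomial probability

**Lemma A.3.** *Let $\mathcal E$ be an event with probability at least $I^{-c}$, and let $\Phi$ be a random function in a fixed family that is compact for locally uniform convergence. Suppose both are determined by $(\mathcal F,a)$. Along a subsequence, there is an event $\mathcal E'\subseteq\mathcal E$, also determined by $(\mathcal F,a)$ and of probability at least $I^{-c-1}$, on which $\Phi$ converges to a deterministic function. Under $\mathbb P(\cdot\mid\mathcal E')$, computing $\ell$ from the conditioned posterior changes it by $o(1)$.*

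*Proof.* Cover the family by at most $I$ balls of vanishing radius. Keep the ball most likely on $\mathcal E$, and pass to a subsequence of convergent centers.

The change in $\ell$ is $\frac2I\log[\mathbb P(\mathcal E'\mid\mathcal F,y)/\mathbb P(\mathcal E'\mid\mathcal F)]$. For any $\sigma$-field $\mathcal G$, the event $\{\mathbb P(\mathcal E'\mid\mathcal G)\le I^{-c-2}\}$ has probability at most $1/I$ given $\mathcal E'$. □

The second argument does not use boundedness of $a$. With the law of large numbers, it shows that the trivial $\sigma$-field has profile

$$\psi(H)=\max_{q\succeq0}\{\langle H,q\rangle-\psi^*(q)\}.$$

## B Block Exposure and the Upper Bound

### B.1 Block calculus

All subspaces $U\subseteq\mathbb R^d$ below are direct sums of subspaces of the individual modes. Write $P_U$ for the orthogonal projection. Decompose each factor of $(\mathbb R^d)^{\otimes k}$ as $U\oplus U^\perp$. Let $\Pi_{j,U}$ project each observation onto the blocks with at most $j$ factors $U^\perp$, and set $\Pi_{-1,U}=0$ and $\Psi_{-1}=0$.

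The range of $\Pi_{j,U}$ increases with $j$ and $U$. If $\dim U$ is bounded, $\Pi_{j,U}Y$ is determined by boundedly many contractions with at most $j$ free modes. Expanding tensor products gives, for block-diagonal $b$,

$$|\Pi_{j,U}s(b)|^2=\Psi_j(b^\top P_Ub;\,b^\top b).\tag{6}$$

For $-1\le j'\le j$ and $0\preceq Q'\preceq Q$, put

$$\Delta(q)=\Psi_j(Q;q)-\Psi_{j'}(Q';q).$$

**Lemma B.1 (Convexity along increasing families).** *On $\{q\succeq Q\}$, $\nabla\Delta\succeq0$. If $q_\tau\succeq Q$ is bounded and increasing in a real random variable $\tau$, then $\mathbb E\Delta(q_\tau)\ge\Delta(\mathbb Eq_\tau)$. If $j'=j$, then on bounded subsets of $\{q\succeq Q\}$,*

$$\Delta(q)\le C\operatorname{tr}(Q-Q')\,[\operatorname{tr}(q-Q')]^j.\tag{7}$$

*Proof.* Expand $\Psi(q)$ using $q=Q'+(Q-Q')+\rho$, where $\rho=q-Q$. Then $\Delta$ is the sum of the terms having at most $j$ factors of the third kind and more than $j'$ factors of the last two kinds. All factors are positive semidefinite, which proves the gradient claim and (7).

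For independent copies $\tau,\tau'$,

$$(\rho_\tau-\rho_{\tau'})\otimes(\rho_\tau^{\otimes(i-1)}-\rho_{\tau'}^{\otimes(i-1)})\succeq0,$$

because both factors have the sign of $\tau-\tau'$. Averaging and induction give $\mathbb E\rho_\tau^{\otimes i}\succeq(\mathbb E\rho_\tau)^{\otimes i}$. Apply this to each term. □

Say that $U$ *has overlap $Q$* if it is $\mathcal F$-measurable, its dimension has a deterministic bound $o(I)$, and $a^\top P_Ua\to Q$. In a settled experiment, Lemma A.2 gives $P_Ua=P_U\hat a+o(1)$.

Let $U'\subseteq U$ have overlaps $Q',Q$, and let $\sigma=(\Pi_{j,U}-\Pi_{j',U'})s$. By Lemma A.2 and (6), in an experiment settled at $q$,

$$q\succeq Q,\qquad|\mathbb E[\sigma(a)\mid\mathcal F]|^2\to\Delta(q).\tag{8}$$

### B.2 One exposure step

**Lemma B.2.** *Suppose an experiment has profile $\phi(H)=\max_{q\succeq0}\{w(q)+\langle H,q\rangle\}$, where $w$ is upper semicontinuous and equals $-\infty$ outside a bounded set. For $\sigma$ as above and every $H\succeq0$,*

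$$\ell(1,H)\to\max_{q\succeq Q}\{w(q)+\Delta(q)+\langle H,q\rangle\}.\tag{9}$$

*Proof.* **Step 1: Reduction to a deterministic limit.** Suppose (9) fails at some $H$. Along a subsequence, $\bar\ell(1,H)$ then differs from the claimed limit by a fixed amount with probability bounded below. Intersect this event with events of probability tending to one on which $\bar\ell(0,\cdot)\to\phi$ and the overlaps of $U',U$ converge. Apply Lemma A.3 to $\bar\ell(\cdot,\cdot)$.

The conditioned experiment satisfies the hypotheses, and $\ell(u,H)$ converges in it to a deterministic function $f(u,H)$. It suffices to prove the formula for such a function.

**Step 2: The equation.** By (F3) and (8), $f$ is convex and

$$\partial_uf=\Delta(\nabla_Hf),\qquad\nabla_Hf\succeq Q\tag{10}$$

at interior points of differentiability.

Suppose only that $f(u,\cdot)$ is differentiable at $H\succ0$, with $u>0$. All limits of gradients of $f$ at $(u,H)$ have the same $H$-component. By (10), they have the same $u$-component. Their convex hull is the subdifferential (Rockafellar, 1970, Theorem 25.6), so $f$ is differentiable there.

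Let $\tau$ be uniform on $[\epsilon,2\epsilon]$, and put $\tilde f(u,H)=\mathbb E_\tau f(u,H+\tau\,\mathrm{Id})$. By Lemma A.1, this convex function is differentiable, hence $C^1$, for $u>0$ and $H\succ-\epsilon\,\mathrm{Id}$. Lemma B.1 gives

$$\partial_u\tilde f\ge\Delta(\nabla_H\tilde f).\tag{11}$$

**Step 3: Lower bound.** Fix $q\succeq Q$. The vector field

$$V(u,H)=\int_0^1\nabla\Delta\big((1-x)q+x\nabla_H\tilde f(u,H)\big)\,dx$$

is bounded, continuous, and positive semidefinite. Solve $\dot H_u=-V(u,H_u)$ backward from $H_1=H$. The path remains in the cone. Since $\langle V,\nabla_H\tilde f-q\rangle=\Delta(\nabla_H\tilde f)-\Delta(q)$, (11) shows that

$$\tilde f(u,H_u)-\langle H_u,q\rangle-u\Delta(q)$$

increases with $u$. At $u=0$ it is at least $w(q)$. Take $u=1$ and let $\epsilon\downarrow0$.

**Step 4: Upper bound.** By continuity, assume $f$ is differentiable at $(1,H)$, and put $q=\nabla_Hf(1,H)$. Convexity and (10) give

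$$f(1,H)\le\Delta(q)+\langle H,q\rangle+\tilde f(0,H')-\langle q,H'\rangle\qquad(H'\succeq0).\tag{12}$$

Consequently $\tilde f(0,H')-\langle q,H'\rangle+\epsilon\operatorname{tr}H'$ has a minimizer $H^*\succeq0$.

Put $q_\tau=\nabla\phi(H^*+\tau\,\mathrm{Id})\succeq Q$ and $\bar q=\mathbb E_\tau q_\tau$. The optimality conditions imply $q\preceq\bar q+\epsilon\,\mathrm{Id}$ and $\langle H^*,\bar q-q\rangle\le0$. At a regular point, the gradient is the maximizer in the formula for $\phi$. Hence

$$\tilde f(0,H^*)-\langle q,H^*\rangle\le\mathbb E_\tau w(q_\tau)+C\epsilon.$$

Insert this in (12) and apply Lemma B.1:

$$f(1,H)\le\mathbb E_\tau\big[w(q_\tau)+\Delta(q_\tau)+\langle H,q_\tau\rangle\big]+C\epsilon.$$

Let $\epsilon\downarrow0$. □

### B.3 The exposure process

Start with $U_0=\{0\}$. At step $t$, observe $\Pi_{j,U_t}Y$ and add a vanishing side channel that settles the experiment. Call the resulting $\sigma$-field $\mathcal F_t$ and its posterior mean $\hat a_t$. Let $U_{t+1}$ be any $\mathcal F_t$-measurable subspace of bounded dimension containing $U_t$ and the columns of $\hat a_t$.

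*Proof of Proposition 4.1.* We show by induction that $U_t$ has overlap $Q_t$ and that $\mathcal F_t$ has profile

$$\phi_t(H)=\max_{q\succeq Q_t}\{\Psi_j(Q_t;q)-\psi^*(q)+\langle H,q\rangle\}-\text{const}.\tag{13}$$

Given the overlap claim, Lemma B.2 proves (13). Use $j'=-1$ at $t=0$, and $(j',U')=(j,U_{t-1})$ afterward.

By upper semicontinuity, $Q_{\phi_t}$ is a maximizer at $H=0$. Every maximizer $q$ satisfies $\phi_t(\epsilon W)\ge\epsilon\langle W,q\rangle$, so $q\preceq Q_{\phi_t}$ by Lemma A.1. Thus $Q_{\phi_t}=Q_{t+1}$. Lemma A.2 now shows that $U_{t+1}$ has overlap $Q_{t+1}$.

To compare $h$ with $h+\epsilon$, realize the second model by adding $y_{\epsilon\mathrm{Id}}$ to the first. Let the second process include the subspaces and vanishing channels of the first. Its $\sigma$-field at step $t$ then contains $\mathcal F_t$ and $y_{\epsilon\mathrm{Id}}$. This proves monotonicity in $h$. With (F3), it also gives

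$$\phi_t(\epsilon\,\mathrm{Id})\le\epsilon\operatorname{tr}Q^{(j)}(h+\epsilon).\tag{14}$$

For $j=1$, put $\gamma_t=\nabla\Psi(Q_t)$. Both $\nabla\Psi$ and $\nabla\psi$ are increasing, so induction shows that the constraint in (13) is inactive. Hence $\phi_t(H)=\psi(\gamma_t+H)-\psi(\gamma_t)$, which gives (4). □

*Proof of Theorem 4.2(2).* Fix $h'<h$. After reading $Y_0$, the algorithm uses its own Gaussian randomness to split it into independent channels of strengths $h'$ and $h-h'$. It runs the process for the model with strength $h'$, taking the vanishing channels from the second part. It outputs $\hat a_t^{\otimes k}B$.

By Lemma A.2, the risk converges to $\mathcal R(Q_{t+1}(h'))$. Choose $h'$ close to $h$, and then $t$ large. □

## C The Lower Bound

### C.1 The limiting experiment

The increasing function $Q^{(j)}$ is differentiable almost everywhere. Fix such a point $h>0$, and put $Q=Q^{(j)}(h)$.

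Run the exposure process with the smallest allowed subspaces. The profiles $\phi_t$ increase to a limit $\phi$. Letting $t=t_I\to\infty$ slowly gives an experiment $\mathcal F$ with profile $\phi$, together with a subspace $U$. Put $\tilde\phi(H)=\phi(H)-\langle H,Q\rangle$. Then:

- **(P1)** $U$ has overlap $Q$, the block $\Pi_{j,U}Y$ is observed, and the remaining noise is fresh.
- **(P2)** For some $K\ge1$, $0\le\tilde\phi(\epsilon\,\mathrm{Id})\le K\epsilon^2$ for all $\epsilon\ge0$.

Property (P2) follows from (14), since $Q^{(j)}$ is bounded and differentiable at $h$.

For $j=1$ we need two more properties. Put $\gamma=\nabla\Psi(Q)$, $\mathcal A=\nabla^2\psi(\gamma)$, and $\mathcal O=\nabla^2\Psi(Q)$. Both operators are self-adjoint and preserve the positive cone.

- **(P3)** $\phi(H)=\psi(\gamma+H)-\psi(\gamma)$ and $\nabla\psi(\gamma)=Q$. There is $W\succeq\mathrm{Id}$ with $\mathcal O\mathcal AW=W-\mathrm{Id}$.
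- **(P4)** For every $\eta>0$ there is a uniformly bounded, $\mathcal F$-measurable, self-adjoint operator $\mathcal M$ on $\mathbb R^{d\times P}$ such that $x=P_U^\perp aW^{1/2}$ satisfies, with probability tending to one,
$$2\langle x,\mathcal Mx\rangle-I^{-1}\operatorname{tr}\mathcal M^2\ge\langle W,\mathcal AW\rangle-\eta.$$

For (P3), differentiate the fixed-point equation in $h$. This gives $\dot Q=\mathcal A(\mathcal O\dot Q+\mathrm{Id})$. Take $W=\mathcal O\dot Q+\mathrm{Id}$.

For (P4), we first extract a Gaussian row channel from the exposed data. At step $t$, put $b=\hat a_{t-1}$, with $b=0$ at $t=0$. On block-diagonal matrices with columns in $U_t^\perp$, define

$$J_t\xi=(\Pi_{1,U_t}-\Pi_{1,U_{t-1}})\,Ds(b)[\xi],$$

omitting the subtracted projection at $t=0$. Expanding tensor products shows that $J_t^*J_t$ is right multiplication by

$$\Gamma_t=\nabla\Psi(b^\top b)-\nabla\Psi(b^\top P_{U_{t-1}}b)\to\gamma_t-\gamma_{t-1},\qquad\Gamma_0=\gamma_0.$$

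Since $P_{U_t}a=b+o(1)$ and the new noise is fresh,

$$J_t^*\big(Y/\sqrt I-s(b)\big)+b\Gamma_t=a\Gamma_t+I^{-1/2}Z_t\Gamma_t^{1/2}+o(1).$$

The left side is observed. On the right, $Z_t$ is a block-diagonal standard Gaussian matrix independent of $a$ and the past; its component in $U_t$ contributes $o(1)$.

Sum over $t$, with $t_I$ growing slowly enough. Since $\gamma\succeq h\,\mathrm{Id}$, the field $\mathcal F$ determines a copy of the diagonal blocks of $y_\gamma$ up to an error of norm $o(\sqrt I)$.

The rowwise posterior mean for this channel has limiting error $\operatorname{tr}(\bar Q-Q)$. So does $\mathbb E[a\mid\mathcal F]=P_Ua+o(1)$. Approximating the rowwise mean by bounded Lipschitz functions and using orthogonality of conditional expectation shows that the two differ by $o(1)$.

Now let $\mathcal M$ multiply each row by a bounded Lipschitz $L^2$-approximation of $W_n^{1/2}\Sigma_nW_n^{1/2}$, evaluated on the extracted channel. The law of large numbers and (3) give (P4).

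### C.2 Further measurements

**Proposition C.1.** *Assume (P1) and (P2), and also (P3) and (P4) if $j=1$. Adding $m=o(I^{j+1})$ adaptive measurements leaves the profile unchanged.*

*Proof.* **Step 1: Continuous observation.** Include the algorithm's randomness in $\mathcal F$. Orthogonalize each query against earlier queries and the range of $\Pi_{j,U}$. We may thus assume the $v_i$ are orthogonal, each of norm one or zero. Interpolating the answers with independent Brownian bridges gives

$$dT_u=\sqrt I\,\theta_u\,du+dB_u,\qquad\theta_u=\langle v_{\lceil u\rceil},s(a)\rangle,\qquad0\le u\le m,$$

where $B_u$ is a Brownian motion. The captured energy $e_u=\int_0^u\theta^2$ is bounded by $C$ and is $C$-Lipschitz in $u$.

Let $y_H$ be a fresh channel that the algorithm does not see, and put $\hat\theta_u=\mathbb E[\theta_u\mid\mathcal F,y_H,T_{\le u}]$. We use the innovation theorem for bounded drifts (Liptser & Shiryaev, 2001, Chapter 7). It states that $\hat B=T-\sqrt I\int\hat\theta$ is a Brownian motion in the observation filtration. It also gives the conditional density of $T_{\le u}$ with respect to Wiener measure as $\exp(\sqrt I\int_0^u\hat\theta\,dT-\frac I2\int_0^u\hat\theta^2)$.

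Let $g_u(H)$ be $2/I$ times the logarithm of this density. Then

$$g_u(H)=\int_0^u\hat\theta^2+\frac2{\sqrt I}\int_0^u\hat\theta\,d\hat B=\int_0^u(2\hat\theta\theta-\hat\theta^2)+\frac2{\sqrt I}\int_0^u\hat\theta\,dB.$$

Since $\mathbb E\int_0^m\hat\theta^2\le\mathbb Ee_m\le C$, Doob's inequality yields

$$\mathbb E\sup_u\Big(\Big|g_u(H)-\int_0^u\hat\theta^2\Big|+\Big|g_u(H)-\int_0^u\hat\theta\theta\Big|\Big)=O(I^{-1/2}).\tag{15}$$

Write $\ell_u(H)$ for $\ell(H)$ computed after observing $T_{\le u}$. Factoring the joint likelihood in its two orders gives

$$\ell(H)+g_u(H)=g_u(0)+\ell_u(H).\tag{16}$$

By (15) and (16), it suffices to prove $e_m\to0$.

**Step 2: Stopping at small energy.** Suppose $\mathbb P(e_m\ge\kappa_0)\ge\kappa_0$ along a subsequence, and fix $0<\kappa<\kappa_0$. All constants below are independent of $\kappa$.

Discard events of vanishing probability so that the following hold uniformly on what remains:

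- $\bar\ell\to\phi$ and $a^\top P_Ua\to Q$;
- the errors in (15), averaged over the noise in $y_H$, vanish for each $H$ in a countable dense set containing $0$;
- if $j=1$, the inequality in (P4) holds, with $\eta$ as chosen in Step 6.

On $\{e_m\ge\kappa_0\}$, some time in $I^{-1}\mathbb Z$ has energy in $[\kappa/2,\kappa]$. There are polynomially many such times. Hence, for one deterministic time $u_0$, with probability at least $I^{-C}$ we have $e_{u_0}\in[\kappa/2,\kappa]$ and the listed properties at time $u_0$. This event is determined by $(\mathcal F,T_{\le u_0},a)$.

Apply Lemma A.3 to the function $g_{u_0}(0)+\bar\ell_{u_0}(\cdot)$, and work from now on in the conditioned experiment. It has a profile $\phi^\star$. By (16), $g_{u_0}(H)$ converges to a deterministic Lipschitz function

$$g(H)=g(0)+\phi^\star(H)-\phi(H).\tag{17}$$

By (15) and Cauchy–Schwarz, $0\le g\le\kappa$.

Settle this experiment at $Q^\star=Q_{\phi^\star}$, with posterior mean $a^\star$. Put

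$$r=Q^\star-Q\succeq0,\qquad\varrho=\operatorname{tr}r.$$

Convexity, (P2), and (17) give

$$g(\epsilon\,\mathrm{Id})\ge\epsilon\varrho-K\epsilon^2.\tag{18}$$

In particular, $\varrho\le2\sqrt{K\kappa}$.

**Step 3: Only blocks of order at most $j$ contribute.** Let $\mathcal V$ be the span of $v_1,\dots,v_{\lceil u_0\rceil}$. Let $U^\star$ be spanned by $U$ and the columns of $a^\star$; it has overlap $Q^\star$. Put

$$\sigma=(\Pi_{j,U^\star}-\Pi_{j,U})s,\qquad\Delta(q)=\Psi_j(Q^\star;q)-\Psi_j(Q;q).$$

With $\delta=a-a^\star$, expand $s(a)=\sum_iL_i\delta^{\otimes i}$. The maps $L_i$ are observable and have bounded operator norm. For $i>j$,

$$\|P_{\mathcal V}L_i\|_{\rm HS}^2\le Cm=o(I^i),$$

so $P_{\mathcal V}L_i\delta^{\otimes i}\to0$ by Lemma A.2. The terms with $i\le j$ sum to $\Pi_{j,U^\star}s(a)+o(1)$, because $P_{U^\star}\delta\to0$. Since $P_{\mathcal V}\Pi_{j,U}=0$,

$$P_{\mathcal V}s(a)=P_{\mathcal V}\sigma(a)+o(1).\tag{19}$$

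By (6) and (7), $\kappa/2\le|P_{\mathcal V}s(a)|^2\le C\varrho+o(1)$. Thus $\varrho>0$.

For $H$ in the dense set, consider the observable vector

$$\zeta=\int_0^{u_0}\hat\theta_uv_{\lceil u\rceil}\,du\in\mathcal V.$$

Equation (15) gives $|\zeta|^2\le g(H)+o(1)$ and $\langle\zeta,s(a)\rangle=g(H)+o(1)$. If $g(H)>0$, then (19) implies

$$\langle\zeta/|\zeta|,\sigma(a)\rangle\ge\sqrt{g(H)}-o(1).$$

Strengthen $y_H$ to $y_{H'}$, where $H'\succeq H$ is regular for $\phi^\star$, and take conditional expectations. By (8), $g(H)\le\Delta(\nabla\phi^\star(H'))$. Letting $H$ approach $H'$ shows that

$$g(H)\le\Delta(\nabla\phi^\star(H))\qquad\text{at every regular }H.\tag{20}$$

**Step 4: Integrating (20).** Suppose $D\succeq0$ satisfies $\Delta(q)\le\langle D,q-Q\rangle$ for all values $q$ of $\nabla\phi^\star$. Convexity of $\phi^\star$, (17), and (20) give

$$2g(H)\le\tilde\phi(H+D)-\tilde\phi(H)+g(H+D).$$

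This extends to all $H\succeq0$ by continuity. Since $g$ is bounded, iteration gives

$$g(H)\le\sum_{i\ge0}2^{-i-1}\big[\tilde\phi(H+(i+1)D)-\tilde\phi(H+iD)\big].\tag{21}$$

**Step 5: Contradiction for $j\ge2$.** By (7), we may take $D=C\varrho\,\mathrm{Id}$. Then (P2) and (21) give $g(\epsilon\,\mathrm{Id})\le C\varrho^2$ for $\epsilon\le2\varrho$. By convexity,

$$\operatorname{tr}(\nabla\phi^\star(\epsilon\,\mathrm{Id})-Q)\le C\varrho$$

at regular points with $\epsilon\le\varrho$. Equations (7) and (20) now give $g(\epsilon\,\mathrm{Id})\le C\varrho^{j+1}$ for $\epsilon\le\varrho$.

Taking $\epsilon=\varrho/(2K)$ in (18) yields $\varrho^2/(4K)\le C\varrho^{j+1}$. This is impossible for small $\kappa$, because $0<\varrho\le2\sqrt{K\kappa}$.

**Step 6: Contradiction for $j=1$.** In this step, $o(\cdot)$ refers to $\kappa\downarrow0$. The function $\Psi$ is convex on the segment from $Q$ to $Q^\star$. We may therefore take

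$$D=\nabla\Psi(Q^\star)-\nabla\Psi(Q)=\mathcal Or+O(\varrho^2).$$

Since $\psi$ has bounded Hessian, (21) gives $g(H)\le\langle D,\nabla\tilde\phi(H)\rangle+C_0\varrho^2$, where $C_0$ depends only on the model. Put $\Lambda=C_0+2$, $\eta=\Lambda^{-2}$, and $\epsilon=\Lambda\varrho$. By (P3),

$$g(\epsilon W)\le\epsilon\langle r,\mathcal O\mathcal AW\rangle+C_0\varrho^2+o(\varrho^2)=\epsilon\langle r,W\rangle-2\varrho^2+o(\varrho^2).\tag{22}$$

For a lower bound, put $x^\star=(a-a^\star)W^{1/2}$. With $x$ as in (P4), $|x^\star-x|^2\to\langle W,r\rangle$ as $I\to\infty$. The channel $y_{\tau W}$ reveals $y=\sqrt{\tau I}\,x^\star+Z$. Estimating $x^\star$ by $\sqrt{\tau/I}\,\mathcal My$ reduces its mean-squared error by

$$\mathbb E\big[2\tau\langle x^\star,\mathcal Mx^\star\rangle-\tau I^{-1}\operatorname{tr}\mathcal M^2-\tau^2|\mathcal Mx^\star|^2\big].$$

The optimal reduction is $\langle W,q_I(\tau W)-q_I(0)\rangle$, computed in the settled experiment. Integrate over $0\le\tau\le\epsilon$ and use (P4):

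$$\phi^\star(\epsilon W)\ge\epsilon\langle W,Q^\star\rangle+\frac{\epsilon^2}2\big(\langle W,\mathcal AW\rangle-\eta-o(1)\big).$$

By (P3), $\phi(\epsilon W)=\epsilon\langle W,Q\rangle+\frac{\epsilon^2}2\langle W,\mathcal AW\rangle+o(\epsilon^2)$. Hence (17) gives

$$g(\epsilon W)\ge\epsilon\langle r,W\rangle-\varrho^2/2-o(\varrho^2).$$

This contradicts (22) for small $\kappa$. □

### C.3 Proof of Theorem 4.2(1)

Choose a differentiability point $h'>h$. The model with strength $h'$ can simulate the algorithm by adding independent noise to its side channel. Give the algorithm the limiting experiment of Section C.1 for $h'$, and put $Q=Q^{(j)}(h')$.

By Proposition C.1, the profile after its measurements is still $\phi$. We have $Q_\phi\succeq Q$ by (8), and $\operatorname{tr}Q_\phi\le\operatorname{tr}Q$ by (P2). Thus $Q_\phi=Q$.

Settle the final experiment, which can only reduce the Bayes risk. By Lemma A.2, that risk is

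$$\mathbb E|a^{\otimes k}B|^2-\mathbb E|\hat a^{\otimes k}B|^2+o(1)\to\mathcal R\big(Q^{(j)}(h')\big).$$

Let $h'\downarrow h$. Finally, (5) follows because an increasing function has at most countably many discontinuities. □

## D Specializations and Separating Examples

*Proof of Corollary 5.1.* As in Section C.3, it suffices to treat a point $h>0$ where $Q^{(1)}$ is differentiable. Start from the limiting order-one experiment. Its profile has the form required by Lemma B.2, with

$$w(q)=\langle\gamma,q\rangle-\psi^*(q)-\psi(\gamma),\qquad w(Q)=0.$$

For Gaussian rows, $\Sigma_n$ is deterministic and positive definite. For $H\succeq0$,

$$\tilde\phi(H)=\sum_nc_n\big[\operatorname{tr}(\Sigma_nH_n)-\log\det(\mathrm{Id}+\Sigma_nH_n)\big]\le\tfrac12\langle H,\mathcal AH\rangle.$$

By (3), $\mathcal A^{-1}$ preserves the positive cone. Testing the supremum in $\psi^*$ at $\gamma+\mathcal A^{-1}\rho$ gives $w(Q+\rho)\le-\frac12\langle\rho,\mathcal A^{-1}\rho\rangle$ for $\rho\succeq0$.

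By (P3), $\mathcal O\mathcal AW\preceq\vartheta W$ for some $\vartheta<1$. Since $\mathcal O\mathcal A$ preserves the cone and $W\succ0$, its spectral radius is at most $\vartheta$. It is similar to the self-adjoint operator $\mathcal A^{1/2}\mathcal O\mathcal A^{1/2}$, so

$$\langle\rho,\mathcal O\rho\rangle\le\vartheta\langle\rho,\mathcal A^{-1}\rho\rangle.$$

Now expose $(\Pi_{2,U}-\Pi_{1,U})Y$. Lemma B.2 applies with $\Delta(Q+\rho)=\frac12\langle\rho,\mathcal O\rho\rangle$. The new profile is at most

$$\langle H,Q\rangle+\max_{\rho\succeq0}\Big\{\langle H,\rho\rangle-\frac{1-\vartheta}2\langle\rho,\mathcal A^{-1}\rho\rangle\Big\}\le\langle H,Q\rangle+C|H|^2.$$

Thus (P1) and (P2) hold with $j=2$ and the same $Q$. Apply Proposition C.1 and conclude as in Section C.3. □

*Proof of Corollary 5.2.* Here $\psi^*(q)=-q-\log(1-q)$ and $\mathcal R(Q)=1-Q$. The estimates below are unaffected if $h$ is multiplied by a constant, so they also control the one-sided limits in Theorem 4.2.

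Consider order $j-1$, and suppose $Q_t\le2h$. For $2h\le q<1$, the derivative of the objective in (1) is

$$h+\lambda\sum_{i=1}^{j-1}i\binom NiQ_t^{N-i}(q-Q_t)^{i-1}-\frac q{1-q}\le-\frac q2+C\lambda h^{N-j+1}q^{j-2}.$$

This is negative for large $\lambda$, because $j\ge3$ and $\lambda h^{N-j+1}\to0$. By induction, $Q^{(j-1)}(h)\le2h\to0$.

At order $j<N$, the first step gives $Q_1=h/(1+h)$. The next objective is an increasing function of $q$ plus

$$\lambda\binom NjQ_1^{N-j}(q-Q_1)^j-\psi^*(q).$$

The displayed coefficient tends to infinity with $\lambda$, so the maximizer tends to one. For $j=N$ the same argument applies at the first step. Theorem 4.2 at orders $j-1$ and $j$ completes the proof. □
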